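Claude

*Autonomous unpublished manuscript*

**title:** How many slack variables does a primal-form soft margin classifier need?

**Abstract.** For a class of $m$ examples and soft margin parameter $1/k$, the usual support vector machine has $m$ slack variables and $O(m)$ constraints. Balcázar, Dai, and Watanabe removed the slack variables at the price of $\binom mk$ constraints. We ask what lies between these two extremes, among exact linear formulations whose coefficients do not depend on the examples. With $t$ slack variables besides the threshold and the total slack, at least $2^t\binom{m/2^t}{k}$ constraints are needed. For fixed $k\ge2$ and $t\le(1-\epsilon)\log_2 m/(k-1)$, this bound is asymptotically exact, leading constant included. For $16k^4\log_2 m\le t\le\sqrt m$, the optimal number is $\Theta(km\log m/\log(t/\log m))$. Thus, for fixed $k$ and $1<c<k$, $\Theta(\log m)$ slack variables are necessary and sufficient to reach $m^c$ constraints. We also give an example on which the sampling algorithm of the same authors needs $\Omega(m^{k-1})$ iterations for fixed $k\ge 2$.

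## 1. Preliminaries: Slack Variables and Composed Examples

We are given examples $x_i\in\mathbb R^n$ with labels $y_i\in\{1,-1\}$, and an integer $k$. We recall two training problems from [BDW01], keeping their names.

Max Soft Margin (P2)

$$\begin{aligned}\text{min.}\quad&\tfrac12\|w\|^2-(\theta_+-\theta_-)+\tfrac1k\textstyle\sum_i\xi_i\\ \text{s.t.}\quad&w\cdot x_i\ge\theta_+-\xi_i\ \text{ if }y_i=1,\qquad w\cdot x_i\le\theta_-+\xi_i\ \text{ if }y_i=-1,\qquad \xi_i\ge0.\end{aligned}$$

A *composed example* is the average $z$ of $k$ distinct examples of one class.

Max Margin for Composed Examples (P5)

$$\begin{aligned}\text{min.}\quad&\tfrac12\|w\|^2-(\eta_+-\eta_-)\\ \text{s.t.}\quad&w\cdot z\ge\eta_+\ \text{ for all positive }z,\qquad w\cdot z\le\eta_-\ \text{ for all negative }z.\end{aligned}$$

Random sampling works well on problems with few variables. For this reason Balcázar, Dai, and Watanabe [BDW01], building on [BB00], replace (P2) by the equivalent (P5). Their obstacle is then the number of constraints, which is of order $m^k$. We study how much of it can be saved by keeping a few slack variables.

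The two classes are symmetric, so we consider the positive one. From now on $m$ is the number of positive examples, and $2\le k<m$. A *$k$-set* is a $k$-element subset of $[m]=\{1,\dots,m\}$, and $\log$ is to base 2. For real $x$ and an integer $j\ge 1$, we let $\binom xj=x(x-1)\cdots(x-j+1)/j!$ if $x\ge j-1$, and $\binom xj=0$ otherwise. This function of $x$ is convex and nondecreasing.

Put $r_i=\theta_+-w\cdot x_i$ and $r(S)=\sum_{i\in S}r_i$. Let the variable $\zeta$ stand for the total slack of the class, and put $\eta_+=\theta_+-\zeta/k$. Then (P2) and (P5) require $(r,\zeta)$ to lie, respectively, in

$$H=\Big\{(r,\zeta):\sum_i\max(r_i,0)\le\zeta\Big\}\quad\text{and}\quad C=\{(r,\zeta):r(S)\le\zeta\text{ for all $k$-sets }S\}.$$

Clearly $H\subseteq C$. For fixed $w$, the largest $\eta_+$ allowed by $C$ is the average of the $k$ smallest numbers $w\cdot x_i$. This value is attained in $H$, by taking $\theta_+$ to be the $k$th smallest of them. Hence any set between $H$ and $C$ gives the same optimal $w$ and the same optimal value.

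A *$t$-slack formulation* is a finite system of linear inequalities in $(r,\zeta,\xi)\in\mathbb R^m\times\mathbb R\times\mathbb R^t$ whose solution set $Q$ satisfies

$$H\ \subseteq\ \{(r,\zeta):(r,\zeta,\xi)\in Q\text{ for some }\xi\}\ \subseteq\ C.$$

Its *size* is its number of inequalities. The coefficients are arbitrary reals, and the variables $\xi$ need not have any interpretation. Let $M(m,k,t)$ be the least size of a $t$-slack formulation. It is nonincreasing in $t$. Problems (P5) and (P2) give $M(m,k,0)\le\binom mk$ and $M(m,k,m)\le2m+1$.

**Theorem 1.1.** Let $2\le k<m$, $t\ge0$, and $M=M(m,k,t)$.

(a) We have $M\ge2^t\binom{m/2^t}{k}$. If $k$ and $\epsilon\in(0,1)$ are fixed and $t\le(1-\epsilon)\log m/(k-1)$, then, as $m\to\infty$,
$$M=(1+o(1))\,2^{-t(k-1)}\binom mk.$$

(b) If $2\le t\le\log(m/k)$, then $2^{-2kt}\binom mk\le M\le5t\,2^{-kt/16}\binom mk$.

(c) With $L=\ln(m/k)$, we have $\ln M\ge kL^2/(8\max(t,L))$.

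(d) If $16k^4\log m\le t\le\sqrt m$, then, with $s=t/\log m$,
$$\frac{km\log m}{48\log s}\ \le\ M\ \le\ \frac{10\,km\log m}{\log s}.$$

The lower bounds are proved in Section 2, and the upper bounds in Section 3.

Suppose that $k$ is a constant, as in [BDW01]. By (a), each of the first slack variables saves asymptotically a factor $2^{k-1}$ and no more, and $o(\log m)$ of them leave $m^{k-o(1)}$ constraints. By (d), $O(\log m)$ of them leave only $O(m\log m)$. So for $1<c<k$, the least $t$ with $M\le m^c$ is $\Theta(\log m)$. Part (c) also covers growing $k$: if $16c<k\le\sqrt m$, then $M\le m^c$ forces $t\ge k\ln m/(32c)$.

Let us compare this with earlier work. Joachims [Joa06] trains with one slack variable and exponentially many constraints. Grande, Padrol, and Sanyal [GPS16] study formulations of the closely related hypersimplex when the number of variables is unrestricted. For a restricted number of variables, the closest bound we know is the face count of Conforti, Di Summa, and Faenza [CDF17, Lemma 5]. Here that argument gives $(M+1)^{t+1}\ge\binom mk$. For fixed $k$ and $t$ this is $M=\Omega(m^{k/(t+1)})$, whereas the truth is $\Theta(m^k)$. For size $m^c$ it forces only $t=\Omega(k/c)$, without the factor $\log m$.

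Our bounds concern formulations that are fixed before the examples are seen, as (P2) and (P5) are. Some such restriction is needed, since for given examples $O(n)$ well chosen constraints already determine the optimum. In particular, the bounds do not apply to adaptive algorithms such as that of [BDTW08], whose running time is quasilinear in $m$ and polynomial in $n$ and $k$.

On the other hand, the lower bounds do not depend on our particular definition, and they do not need large $n$. Consider any fixed system of linear inequalities in $(v,\gamma,\xi)$, where $v$ has one entry for each example of either class, $\gamma\in\mathbb R$, and $\xi\in\mathbb R^t$. Given the examples, substitute $v_i=w\cdot x_i$ and minimize $\frac12\|w\|^2-\gamma$. Call the system *correct* on these examples if this program has an optimal solution whose $(w,\gamma)$ equals the optimal $(w,\eta_+-\eta_-)$ of (P5).

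**Lemma 1.2.** Suppose that a system for $m$ positive and at least $k$ negative examples is correct on all data with $n=1$. Then it has at least $M(m,k,t)$ inequalities.

**Proof.** Put all negative examples at $0$, so that we may regard $v$ as a vector of $\mathbb R^m$. Let $P$ be the polyhedron of pairs $(v,\gamma)$ that extend to a solution of the system. Let $\mu(v)$ be the average of the $k$ smallest entries of $v$.

If $\mu(v)>0$, take the positive examples $x_i=v_i/\sqrt{\mu(v)}$. Then (P5) minimizes $w^2/2-\mu(wx)$, and its optimum is $w=\mu(x)=\sqrt{\mu(v)}$, for which $wx=v$. Correctness gives

$$\max\{\gamma:(v,\gamma)\in P\}=\mu(v)\qquad\text{whenever }\mu(v)>0.\tag{1}$$

We claim that $(v,0)\in P$ if and only if $\mu(v)\ge0$. Write $e_i$ for the unit vectors and $\mathbf 1$ for their sum.

If $\mu(v)=0$, apply (1) to $v+a\mathbf 1$ and let $a\downarrow0$. Since $P$ is closed, $(v,0)\in P$. If $\mu(v)>0$, note that $\mu$ tends to $-\infty$ in both directions of the line $v+\mathbb R(e_1-e_2)$, because $k<m$. So $v$ lies between two zeros of $\mu$, and $(v,0)\in P$ by convexity. Finally, suppose that $\mu(v)=-a<0$ and $(v,0)\in P$. By (1), $(2a\mathbf 1,2a)\in P$, so $(v/2+a\mathbf 1,a)\in P$. This contradicts (1), since $\mu(v/2+a\mathbf 1)=a/2$.

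Now substitute $\gamma=0$ and $v=(\zeta/k)\mathbf 1-r$. By the claim, the resulting system projects exactly onto $C$, so it is a $t$-slack formulation. □

## 2. The Lower Bounds and a Geometrical View

All our lower bounds come from one picture. A formulation places the $m$ indices at points of a space of dimension at most $t$. To enforce the constraint of a $k$-set $S$, it must split the constant function 1 into affine pieces that are nonnegative at all these points. Each inequality supplies one piece, and it can be used only when the part of $S$ on which that piece is positive is one prescribed set. The proof starts from Farkas' lemma, as does Yannakakis' factorization theorem [Yan91].

**Lemma 2.1.** Let $\mathcal G$ be the set of inequalities of a $t$-slack formulation. There are $d\le t$ and points $p_1,\dots,p_m$, not necessarily distinct, that affinely span $\mathbb R^d$. There are also, for each $g\in\mathcal G$, an affine function $f_g$ on $\mathbb R^d$ and a set $T_g\subseteq[m]$, such that the following hold.

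(a) $f_g(p_i)\ge0$ for all $i$, and $f_g(p_i)>0$ for $i\in T_g$.

(b) For every $k$-set $S$ there are $\mathcal G_S\subseteq\mathcal G$ and numbers $\lambda_g>0$ with $\sum_{g\in\mathcal G_S}\lambda_gf_g\equiv1$. For each $g\in\mathcal G_S$, the function $f_g$ is not identically zero, and
$$T_g=\{i\in S:f_g(p_i)>0\}.$$

**Proof.** Deleting the constant terms of the inequalities replaces $Q$ by its recession cone. For nonempty polyhedra this operation commutes with projection. Since $H$ and $C$ are closed cones, the result is again a $t$-slack formulation. So we may take each $g$ to be a linear form, constrained by $g(r,\zeta,\xi)\ge0$.

The points $(e_i,1)$ and $(-e_i,0)$ belong to $H$. Extend them to points $(e_i,1,\xi_i^+)$ and $(-e_i,0,\xi_i^-)$ of $Q$. Let $\alpha_{g,i}\ge0$ and $\beta_{g,i}\ge0$ be the values of $g$ at these two points. Define

$$p_i=\xi_i^++\xi_i^-,\qquad f_g(\xi)=g(0,1,\xi),\qquad T_g=\{i:\beta_{g,i}>0\}.$$

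By linearity $f_g(p_i)=\alpha_{g,i}+\beta_{g,i}$, which gives (a).

For a $k$-set $S$, the form $\zeta-r(S)$ is nonnegative on $Q$. By Farkas' lemma it equals $\sum_{g\in\mathcal G_S}\lambda_g\,g$ for some $\mathcal G_S$ and positive $\lambda_g$. We evaluate this identity at three kinds of points.

- At $(0,1,\xi)$ we get $\sum\lambda_gf_g(\xi)=1$.
- At $(-e_i,0,\xi_i^-)$ with $i\notin S$ we get $\sum\lambda_g\beta_{g,i}=0$. Hence $T_g\subseteq S$ for $g\in\mathcal G_S$.
- At $(e_i,1,\xi_i^+)$ with $i\in S$ we get $\sum\lambda_g\alpha_{g,i}=0$. Hence $f_g(p_i)=\beta_{g,i}$ for $g\in\mathcal G_S$.

The last two facts give the formula for $T_g$. To finish, restrict the functions to the affine hull of the $p_i$, identify it with $\mathbb R^d$, and remove from each $\mathcal G_S$ the $g$ whose function vanishes on it. □

For the rest of this section, fix a formulation of size $M=M(m,k,t)$ and the objects of Lemma 2.1. Let $K$ be the *interior* of the convex hull of the $p_i$. (If $d=0$, then $K$ is one point and has volume 1.) A nonzero affine function that is nonnegative at all $p_i$ is positive on $K$. Thus

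$$f_g>0\text{ on }K\qquad\text{for every $k$-set $S$ and every }g\in\mathcal G_S.\tag{2}$$

### Translates of $K$

Call a $k$-set $S$ *clustered* if some translate of $K$ contains $p_i$ for all $i\in S$. Each clustered set needs an inequality of its own.

**Lemma 2.2.** If $S$ is clustered, then $T_g=S$ for some $g$.

**Proof.** Suppose that $p_i-a\in K$ for all $i\in S$. Let $f'_g$ be the linear part of $f_g$. Since $\sum_{g\in\mathcal G_S}\lambda_gf_g$ is constant, $\sum\lambda_gf'_g(a)=0$. So some $g\in\mathcal G_S$ has $f'_g(a)\ge0$. By (2), $f_g(p_i)=f_g(p_i-a)+f'_g(a)>0$ for every $i\in S$. □

To count clustered sets we use the next fact. It is a form of Gorodzha's recent bound $2^d$ on the fractional illumination number of a convex body [Gor26]. The overlap argument, which we include for completeness, is from that paper.

**Lemma 2.3.** Give the indices nonnegative weights $u_i$. Then some translate of $K$ contains points $p_i$ of total weight at least $2^{-d}\sum_iu_i$.

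**Proof.** We may assume $\sum_iu_i=1$. Put

$$F(x)=\sum_iu_i\,[x\in p_i+K],\qquad G(x)=\sum_iu_i\,[x\in p_i-K].$$

Then $G(a)$ is the weight in $a+K$, and $\int F=\int G=\operatorname{vol}K$. The reflection $x\mapsto p_i+p_j-x$ maps $(p_i+K)\cap(p_j+K)$ onto $(p_j-K)\cap(p_i-K)$. Hence $\int F^2=\int G^2$. Since $F$ vanishes outside $2K$, the Cauchy–Schwarz inequality gives

$$(\max G)\operatorname{vol}K\ \ge\ \int G^2\ =\ \int F^2\ \ge\ \frac{(\operatorname{vol}K)^2}{\operatorname{vol}(2K)}\ =\ 2^{-d}\operatorname{vol}K.\qquad\square$$

**Proof of the lower bounds in Theorem 1.1(a) and (b).** Among the translates of $K$ that contain $p_i$, take one that contains $p_j$ for the most indices $j$. Let $a_i\ge1$ be the number of these indices. Give $i$ the weight $1/a_i$.

If $A$ is the set of indices whose points lie in some given translate, then $a_i\ge|A|$ for all $i\in A$. So every translate has weight at most 1, and Lemma 2.3 gives $\sum_i1/a_i\le2^t$. By the inequality between the arithmetic and harmonic means, the average of the $a_i$ is at least $m/2^t$.

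The index $i$ lies in at least $\binom{a_i-1}{k-1}$ clustered sets. By Lemma 2.2 and convexity,

$$M\ \ge\ \frac1k\sum_i\binom{a_i-1}{k-1}\ \ge\ \frac mk\binom{m/2^t-1}{k-1}\ =\ 2^t\binom{m/2^t}{k}.$$

In the asymptotic range of (a) we have $m/2^t\ge m^\epsilon$, so the right side is $(1+o(1))2^{-t(k-1)}\binom mk$. In the range of (b) we have $m/2^t\ge k$ and $t\ge2$, so it is at least

$$\Big(\frac{m}{2^tk}\Big)^k\ \ge\ 2^{-kt}e^{-k}\binom mk\ \ge\ 2^{-2kt}\binom mk.\qquad\square$$

### Shrunken Copies of $K$

Once $2^t$ exceeds $m$, there may be no clustered sets. We can still force large sets $T_g$ by shrinking $K$ towards the points $p_i$. This volume argument is due to Danzer and Grünbaum [DG62]. Naszódi, Szilágyi, and Weiner [NSW23] used it with other ratios for antipodal sets of higher rank.

**Proof of Theorem 1.1(c).** Put $\tau=\max(t,L)$, $\ell=\lceil kL/(4\tau)\rceil$, and $\rho=(\ell-1)/k$. Then $0\le\rho<L/(4\tau)\le1/4$.

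The sets $K_i=\rho p_i+(1-\rho)K$ lie in $K$ and have volume $(1-\rho)^d\operatorname{vol}K$. Hence there is a point $a$ for which $A=\{i:a\in K_i\}$ satisfies

$$|A|\ \ge\ m(1-\rho)^t\ \ge\ me^{-2\rho t}\ \ge\ ke^{L/2}.$$

Let $S\subseteq A$ be a $k$-set. By (2), $f_g(a)>\rho f_g(p_i)$ for all $i\in S$ and $g\in\mathcal G_S$. If every $g\in\mathcal G_S$ had $|T_g|\le\ell-1=\rho k$, we would get

$$k=\sum_{g\in\mathcal G_S}\lambda_g\sum_{i\in T_g}f_g(p_i)\ \le\ \sum_{g\in\mathcal G_S}\lambda_g\,\rho k\max_{i\in S}f_g(p_i)\ <\ k\sum_{g\in\mathcal G_S}\lambda_gf_g(a)=k.$$

So every $k$-subset of $A$ contains some $T_g$ with at least $\ell$ elements. One such $T_g$ lies in at most a fraction $(k/|A|)^\ell$ of these subsets. Therefore $M\ge(|A|/k)^\ell$, and $\ln M\ge\ell L/2\ge kL^2/(8\tau)$. □

### Products of the Functions $f_g$

For formulations of nearly linear size, we replace volume by the dimension of a space of polynomials. The division into $k-1$ groups below is borrowed from the theory of cover-free families [EFF85].

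**Lemma 2.4.** Let $q=\lceil2M/((k-1)m)\rceil$. If $m^2/(8M+2m)\ge k$, then
$$\binom{t+q}{q}\ \ge\ \frac{m^2}{8M+2m}.$$

**Proof.** Let $\mathcal U_i=\{g:T_g=\{i\}\}$. These sets are disjoint, so the set $V$ of indices with $|\mathcal U_i|\le2M/m$ has at least $m/2$ elements. Form a graph on $V$ by choosing one edge inside each $T_g\subseteq V$ with $|T_g|\ge2$. By Turán's theorem it has an independent set $X$ with

$$|X|\ \ge\ \frac{|V|^2}{2M+|V|}\ \ge\ \frac{m^2}{8M+2m}\ \ge\ k.$$

Every $T_g$ contained in $X$ has at most one element.

Fix $i\in X$, and divide $\mathcal U_i$ into $k-1$ groups, possibly empty, of size at most $q$. We claim that for some group, the product of its functions $f_g$ vanishes at $p_j$ for all $j\in X-\{i\}$.

Suppose not. For each group choose $j\in X-\{i\}$ such that all its functions are positive at $p_j$. Extend these indices and $i$ to a $k$-set $S\subseteq X$. By Lemma 2.1(b), some $g\in\mathcal G_S$ has $i\in T_g$. As $T_g\subseteq X$, we have $T_g=\{i\}$, so $g$ belongs to one of the groups. But then the index chosen for that group is also in $T_g$, a contradiction.

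The product given by the claim is positive at $p_i$, by Lemma 2.1(a). Taking one such product for each $i\in X$, we obtain $|X|$ linearly independent polynomials of degree at most $q$ in at most $t$ variables. □

**Proof of the lower bound in Theorem 1.1(d).** The assumptions give $s\ge256$ and $k\log m\le\sqrt m/128$. We may assume $M\le km\log m$, since otherwise we are done. Then

$$\frac{m^2}{8M+2m}\ \ge\ \frac{m}{10k\log m}\ >\ 12\sqrt m\ >\ \max(k,t+1).$$

By Lemma 2.4, $q\ge2$. Since $\binom{t+q}q\le(3(1+t/q))^q$, the lemma also gives

$$q\log\big(3(1+t/q)\big)\ \ge\ \tfrac12\log m.$$

The left side increases with $q$. At $q_0=\log m/(6\log s)$ it is smaller than $\frac12\log m$, because $3(1+6s\log s)<s^3$. Hence $q>q_0$, and

$$M\ >\ \frac{(k-1)m(q-1)}2\ \ge\ \frac{kmq}8\ >\ \frac{km\log m}{48\log s}.\qquad\square$$

## 3. Formulations with Shared Slack Variables

The idea of the matching constructions is to let a whole block of examples share one slack variable, and to do this for several partitions at once. Perfect hashing has been used in a similar way to encode Boolean cardinality constraints [BIMM12].

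Take maps $\pi_1,\dots,\pi_h:[m]\to[b]$ and an integer $\ell\ge1$. A map *splits* a $k$-set $S$ if it takes no value more than $\ell$ times on $S$. Call $S$ *unsplit* if none of the maps splits it. Introduce variables $\xi_{j,c}$ for $j\in[h]$ and $c\in[b-1]$, and let $\xi_{j,b}$ abbreviate $\zeta-\sum_{c<b}\xi_{j,c}$.

Shared Slack Constraints (P6)

$$\begin{aligned}r(T)&\le\xi_{j,c}&&\text{for all $j\in[h]$, $c\in[b]$, and $T\subseteq\pi_j^{-1}(c)$ with }0\le|T|\le\ell,\\ r(S)&\le\zeta&&\text{for all unsplit $k$-sets }S.\end{aligned}$$

**Lemma 3.1.** (P6) is an $h(b-1)$-slack formulation.

**Proof.** Given $(r,\zeta)\in H$, put $\xi_{j,c}=\sum_{i\in\pi_j^{-1}(c)}\max(r_i,0)$ for $c<b$. Then $\xi_{j,b}$ is at least the corresponding sum for $c=b$, and all constraints hold.

Conversely, take a solution of (P6) and a $k$-set $S$. If $S$ is unsplit, then $r(S)\le\zeta$ is one of the constraints. If $\pi_j$ splits $S$, then $r(S)=\sum_cr(S\cap\pi_j^{-1}(c))\le\sum_c\xi_{j,c}=\zeta$. □

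### Choice of the Maps

**Proof of the upper bounds in Theorem 1.1.** (a) Distribute the labels in $\{0,1\}^t$ as evenly as possible over $[m]$. Take $b=2$, $h=t$, and $\ell=k-1$, and let $\pi_j$ read the $j$th bit. A $k$-set is unsplit exactly when all its elements have the same label. Hence

$$M\ \le\ 2^t\binom{\lceil m/2^t\rceil}{k}+2t(m+1)^{k-1}.\tag{3}$$

In the stated range, the first term is $(1+o(1))2^{-t(k-1)}\binom mk=\Omega(m^{k-1+\epsilon})$. The second term is of smaller order.

(b) Take $b=2$, $h=t$, and $\ell=\lfloor3k/4\rfloor$, and choose the maps independently and uniformly at random. One map fails to split a given $k$-set with probability $p=\Pr[\,|Y-k/2|>k/4\,]$, where $Y$ is binomial with parameters $k$ and $1/2$.

We have $p\le1/2$, by inspection for $k\le7$ and by Chebyshev's inequality for $k\ge8$. Hoeffding's inequality gives $p\le2e^{-k/8}$. Multiplying the two bounds, we get $p\le e^{-k/16}$. So some choice of maps leaves at most $2^{-kt/16}\binom mk$ sets unsplit.

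For $1\le j\le k$ we have $\binom m{j-1}/\binom mj\le k/(m-k)\le1/(2^t-1)\le2^{-t/2}\le1/2$. Hence the number of the other constraints is at most

$$2t\sum_{j\le\ell}\binom mj\ \le\ 4t\binom m\ell\ \le\ 4t\,2^{-kt/8}\binom mk.$$

Adding the two counts gives the claim.

(d) Take $\ell=1$, $b=\lfloor s/(2k)\rfloor$, and $h=\lceil4k\log m/\log s\rceil$, again with random maps. Since $k\le s^{1/4}/2$, we have $b/k^2\ge s/(4k^3)\ge s^{1/4}$. One map fails to split a given $k$-set with probability at most $k^2/b\le s^{-1/4}$. The expected number of unsplit sets is at most $\binom mks^{-h/4}\le\binom mkm^{-k}<1$, so some choice leaves none.

We have $h\le5k\log m/\log s\le k\log m$, and hence $hb\le t$. The size is $h(m+b)\le10km\log m/\log s$. □

For $k=2$, these bounds give the whole trade-off.

**Corollary 3.2.** Uniformly for $0\le t\le m$,
$$M(m,2,t)=\Theta\Big(\frac{m^2}{2^t}+\frac{m\log m}{\log(2+t/\log m)}\Big).$$

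**Proof.** Let $m$ be large, $t_0=\lceil256\log m\rceil$, and $t_1=\lfloor\sqrt m\rfloor$. For $t_0\le t\le t_1$, use Theorem 1.1(d).

For $t<t_0$, part (a) gives $M\ge m^2/2^{t+1}-m/2$, and monotonicity gives $M\ge M(m,2,t_0)=\Omega(m\log m)$. The upper bound is (3), applied with $\min(t,\lceil\log m\rceil)$ variables.

For $t>t_1$, we have $M\le M(m,2,t_1)=O(m)$. Also $M\ge m/2$, because by Lemma 2.1(b) every index lies in some $T_g$ with $|T_g|\le2$. □

**Remark.** For fixed $k\ge3$, we have not determined the exact exponent of $m$ in $M$ when $t/\log m$ lies between $1/(k-1)$ and $16k^4$. The dependence on $k$ of the number of slack variables needed for polynomial size also remains open.

### Sampling with Additive Weights

Finally, we consider the way that [BDW01] proposes to avoid listing the constraints of (P5). Their algorithm keeps a positive weight for each example, and it gives a composed example the sum of the weights of its members. Each iteration draws $R$ composed examples without repetition, with probabilities proportional to their weights, and solves (P5) for this sample. The stopping test checks that the solution has no violator.

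From a hypothesis relating the weight of "missed" examples to the weight of violators, they derive an expected $O(kn\log m)$ iterations for $R=6kn(n+1)$. This bound is false in general, and no rule for updating the weights can repair it.

**Theorem 3.3.** Let $n=1$, with positive examples $1,\dots,m$ and negative examples $-1,\dots,-m$. Let $B=\binom{m-1}{k-1}$ and $R<B$. However the weights are chosen before each iteration, the expected number of iterations until a sample has a solution without violators is at least $B/R-1$.

**Proof.** Let $z^*$ be the average of $1,\dots,k$. It is the unique smallest positive composed example. A sample has a solution only if it contains both classes. In that case $w>0$, and $\eta_+$ is $w$ times the smallest positive member of the sample. So $z^*$ is a violator unless it has been drawn.

Let $u$ be the current total weight of the positive examples. The positive composed examples have total weight $uB$, and each has weight at most $u$. Before each of the $R$ draws, the remaining weight is therefore at least $u(B-R)$. So each draw gives $z^*$ with probability at most $1/(B-R)$. Whatever happened earlier, an iteration draws $z^*$ with probability at most $R/(B-R)$, and the claim follows. □

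For fixed $k\ge2$ and the proposed value $R=12k$, this is $\Omega(m^{k-1})$ iterations in place of $O(\log m)$.
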